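# When Does Bidirectional Looking Accelerate? A Sharp Threshold for Lookahead with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers such as Admeta combine a moving average of past gradients with the periodic weight interpolation of Lookahead. The known guarantees for this combination are no better in order than those of the inner optimizer. We show that the combination can change the complexity, and we determine when it does. On smooth strongly convex functions with condition number $\kappa$, heavy-ball momentum needs order $\kappa$ steps per digit of accuracy under its best tuning. With Lookahead of period $k\ge2$ and slow step $\eta$, the optimal number of steps is of order $\kappa^{1/2}$, $\kappa^{3/5}$ or $\kappa$, according to whether $\eta$ is below, at or above an explicit threshold $\eta_k\approx1-1/\sqrt{2k}$. In particular, the common choice $\eta=1/2$ gives Nesterov's optimal order for every $k\ge3$. The threshold comes from a general criterion for periodic momentum methods, in which backward-looking and forward-looking contribute additively to a single number. The lower bounds cover all constant learning rates and momentum coefficients, with zero initial momentum.

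## 1 Introduction

SGD with heavy-ball momentum (SGDM) accelerates gradient descent on quadratics (Polyak, 1964). On general smooth strongly convex functions it does not: no tuning improves the order of the gradient descent rate (Goujaud et al., 2023).

Two kinds of modification are common in practice. The first changes how past gradients are averaged. The second wraps the optimizer in Lookahead (Zhang et al., 2019), which takes $k$ steps and then keeps a fraction $\eta$ of the displacement. Chen et al. (2023) call these *backward-looking* and *forward-looking*. Their Admeta optimizer combines a double exponential moving average (DEMA) with a dynamic Lookahead. Their experiments favor the combination, but their convergence rates have the same order as those of the baselines.

This paper asks whether bidirectional looking can give a faster worst-case rate than the best-tuned base optimizer. Since Lookahead only discards part of a step, one might expect that it cannot. However, the momentum buffer survives each synchronization, and it contains gradients taken ahead of the slow weights. These gradients can play the role of Nesterov's extrapolation.

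For time-invariant momentum, Pasechnyuk-Vilensky and Takáč (2026b) showed that the required extrapolation is half a step. Applying their rule to the average extrapolation of Lookahead would predict acceleration for $\eta<1-1/k$. This prediction is false for every $k\ge2$. Lookahead visits its query points unevenly and out of order, and a convex function can exploit both features. The correct rule sorts the query points and asks that *every* one of them be more than half a step ahead.

We prove this rule for a general class of periodic momentum methods. For Lookahead-SGDM we also resolve the boundary case, which gives the optimal order for every $k$ and $\eta$. To our knowledge, this is the first proof that Lookahead can improve the exponent of $\kappa$ in the worst-case complexity of its inner optimizer. Further related work is discussed in Appendix A.

## 2 The Lead of an Optimizer

### 2.1 Background

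Let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, in any finite dimension, and let $\kappa=L/\mu$. With $g_t=\nabla f(\theta_t)$, we study the recursion

$$v_t=\lambda v_{t-1}-hg_t,\qquad \theta_{t+1}=\theta_t+\sum_{j\ge0}w_{t,j}v_{t-j}.\tag{1}$$

It starts *from rest*, meaning that $v_t=0$ for $t<0$. The step $h>0$ and the momentum $\lambda\in[0,1)$ are tunable.

A *scheme* is a family of real weights $w_{t,j}=w_{t,j}(\lambda)$ that is $k$-periodic in $t$. Write $w^\circ=w(1)$. We require constants $C_0$ and $q\in(0,1)$ such that, for all $\lambda\in[0,1]$,

$$|w_{t,j}|\le C_0q^j,\qquad |w_{t,0}|\ge1/C_0,\qquad |w_{t,j}-w^\circ_{t,j}|\le C_0(1-\lambda)q^j.\tag{2}$$

We also require $\sum_{t=0}^{k-1}\sum_jw^\circ_{t,j}=k$. Any positive value of this sum can be normalized by rescaling $h$. A *dynamic version* of a scheme has weights that satisfy the first two bounds in (2) and differ from the periodic weights by $o(1)q^j$ as $t\to\infty$.

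The worst-case rate and the optimally tuned rate are

$$r(h,\lambda)=\inf_{f\in\mathcal F_{\mu,L},\ \theta_0}\ \liminf_{t\to\infty}\frac{-\log\|\theta_t-\theta^*\|}{t},\qquad r^*(\kappa)=\sup_{h,\lambda}r(h,\lambda).$$

Thus $1/r^*$ measures the number of steps per digit of accuracy.

### 2.2 Backward-looking

The *lag* of a scheme is the mean age of the momentum that it uses:

$$\tau=\frac1k\sum_{t=0}^{k-1}\sum_{j\ge0}j\,w^\circ_{t,j}.$$

SGDM has lag $0$. Nesterov's method takes the step $(1+\lambda)v_t-\lambda v_{t-1}$ and has lag $-1$.

### 2.3 Forward-looking

The *path* $(p_t)_{t\in\mathbb Z}$ records the query points under constant unit momentum, shifted by the lag:

$$p_{t+1}-p_t=\sum_jw^\circ_{t,j},\qquad \frac1k\sum_{t=0}^{k-1}(p_t-t)=-\tau.$$

It satisfies $p_{t+k}=p_t+k$, but it need not be monotone.

Order the times by $p_t$, breaking ties by $t$. This gives a bijection $\sigma:\mathbb Z\to\mathbb Z$ with $\sigma(t+k)=\sigma(t)+k$, unique up to an additive constant. Since $\sigma$ permutes the residues modulo $k$, we can fix the constant by requiring $\sum_{t=0}^{k-1}(\sigma(t)-t)=0$.

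We call $\sigma(t)$ the *slot* of time $t$, and $p^*_i=p_{\sigma^{-1}(i)}$ the *sorted path*. The **lead** of the scheme is

$$\Lambda=\min_i\,(p^*_i-i).\tag{3}$$

### 2.4 Leads of Lookahead-SGDM and AdmetaS

Let $\eta\in(0,1]$ and $u=1/\eta-1$. Suppose that the inner optimizer takes the step $(1+u)d_t$, where $d_t=\sum_jb_jv_{t-j}$ is a scheme of period one with lag $\tau_b$. Lookahead, with the buffers retained at each synchronization, is then

$$\theta_{t+1}=\theta_t+(1+u)d_t-\mathbf 1[k\mid t+1]\;u\sum_{j=0}^{k-1}d_{t-j}.$$

Its lag is $\tau_b-u(k-1)/2$, and its path is $p_t=t+u\,(t\bmod k)-\tau_b$. The two directions therefore contribute additively:

$$\Lambda=\Lambda(k,\eta)-\tau_b,\tag{4}$$

where $\Lambda(k,\eta)$ is the lead for $d_t=v_t$.

The case $d_t=v_t$ is **Lookahead-SGDM**. If the inner optimizer multiplies an exponential moving average of gradients by a learning rate $\alpha$, then $h=\eta\alpha(1-\lambda)$.

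**AdmetaS** (Chen et al., 2023, Algorithm 2) forms $I_t=\lambda I_{t-1}+g_t$. With the published coefficients, it passes $(16-10\lambda)I_t-(10-9\lambda)I_{t-1}$ through an outer moving average with coefficient $\beta$. For fixed $\beta\in[0,1)$ and $h=5\eta\alpha$, this gives

$$\sum_jb_jz^j=\frac{(1-\beta)\,[16-10\lambda-(10-9\lambda)z]}{5(1-\beta z)},\qquad \tau_b=\frac{\beta}{1-\beta}-\frac15.$$

Its schedules $\eta_t\to0.5$ and $\eta_t\to0.8$ give dynamic versions of these schemes.

## 3 Main Results

Throughout, $c$, $C$ and the constants implicit in $O(\cdot)$ and $\Theta(\cdot)$ are positive and depend only on the scheme.

**Theorem 3.1 (Complexity of Lookahead-SGDM).** Fix $k\ge1$ and $\eta\in(0,1]$, and let

$$\eta_k=\min_{0\le i<k}\ \max\left\{\frac{2i}{2i+1},\ \frac{2k-2}{2k+2i+1}\right\}.$$

As $\kappa\to\infty$,

$$r^*(\kappa)=\begin{cases}\Theta(\kappa^{-1/2}),&\eta<\eta_k,\\ \Theta(\kappa^{-3/5}),&\eta=\eta_k,\\ \Theta(\kappa^{-1}),&\eta>\eta_k.\end{cases}$$

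Balancing the two terms at $i\approx\sqrt{k/2}$ gives $1-\eta_k\sim1/\sqrt{2k}$. Some exact values follow.

| $k$ | 1 | 2 | 3 | 4, 5, 6 | 10 | 20 |
|---|---|---|---|---|---|---|
| $\eta_k$ | 0 | 2/5 | 4/7 | 2/3 | 18/23 | 38/45 |

**Theorem 3.2 (Acceleration is decided by the lead).** For every scheme and every dynamic version of it, the following hold as $\kappa\to\infty$.

- If $\Lambda>1/2$, then $r^*(\kappa)=\Theta(\kappa^{-1/2})$.
- If $\Lambda=1/2$, then $c\kappa^{-3/5}\le r^*(\kappa)\le C\kappa^{-1/2}$.
- If $\Lambda<1/2$, then $r^*(\kappa)=\Theta(\kappa^{-1})$.

The convergence guarantees come from the next, non-asymptotic statement.

**Theorem 3.3 (Convergence).** Fix a scheme. Let $\vartheta=0$, $1/5$ or $1$ according to whether $\Lambda$ is above, equal to or below $1/2$. If $hL\le c\kappa^{-\vartheta}$ and $\lambda=1-\sqrt{h\mu}$, then every $f\in\mathcal F_{\mu,L}$ and $t\ge0$ satisfy

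$$f(\theta_t)-f^*\le Ce^{-c\sqrt{h\mu}\,t}\,(f(\theta_0)-f^*).$$

Suppose further that $\Lambda>1/2$ and that $g_t$ is replaced by $g_t+\xi_t$, where $\xi_t$ has mean zero given the past and $\mathbb E\|\xi_t\|^2\le\nu^2$. Then the bound holds in expectation, with the additional term $C\nu^2\sqrt{h/\mu}$.

In the stochastic case, choosing $\sqrt{h\mu}=c\min\{\kappa^{-1/2},\mu\epsilon/\nu^2\}$ reaches accuracy $\epsilon$ in $\widetilde O(\sqrt\kappa+\nu^2/(\mu\epsilon))$ steps.

The synchronization is essential. Take $\eta<\eta_k$ and the accelerated tuning $h=c/L$. For large $\kappa$, the inner SGDM with the same learning rate and momentum fails to converge on some $f\in\mathcal F_{\mu,L}$ when run alone (Lemma C.4).

The proofs are in Appendices B and C.

## 4 Ablation Study

Equation (4) gives an exact ablation of AdmetaS. We use the period $k=6$ reported by Chen et al. and $\beta=0.1$, one of their selected values. Then DEMA adds $4/45$ to the lead. Each cell shows the lead, followed by the optimal order of steps per digit.

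| Forward-looking | SGDM inside | DEMA inside |
|---|---|---|
| none | $0$; $\ \kappa$ | $4/45$; $\ \kappa$ |
| $\eta_t\to0.8$ | $1/4$; $\ \kappa$ | $61/180$; $\ \kappa$ |
| $\eta=0.7$ | $3/7$; $\ \kappa$ | $163/315$; $\ \sqrt\kappa$ |
| $\eta=2/3$ | $1/2$; $\ \kappa^{3/5}$ | $53/90$; $\ \sqrt\kappa$ |
| $\eta_t\to0.5$ | $2$; $\ \sqrt\kappa$ | $94/45$; $\ \sqrt\kappa$ |

At $\eta=0.7$, neither direction accelerates alone, but their combination does.

The two published schedules fall on opposite sides of the threshold. The schedule $\eta_t\to0.5$ accelerates for every fixed $\beta<17/27$. The schedule $\eta_t\to0.8$ has lead at most $9/20$, so it accelerates for no fixed $\beta$.

## 5 Conclusion

Away from the boundary value $1/2$, the lead decides whether a periodic momentum method accelerates. Lookahead alone can supply enough lead to make SGDM optimal in order, and DEMA can supply the remainder when Lookahead falls slightly short. For Lookahead-SGDM the classification is complete, including an intermediate exponent $3/5$ at the threshold.

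## 6 Limitation

The scheme, including $k$, $\eta$ and $\beta$, is fixed while $h$ and $\lambda$ are tuned with $\kappa$. Constants are not optimized and may deteriorate near the threshold. For general schemes with $\Lambda=1/2$, we only bracket the rate. Adaptive methods such as AdmetaR and non-convex losses are not covered.

## References

- Agarwala, A. (2026). High dimensional theory of two-phase optimizers. arXiv:2603.26954.
- Azagra, D. and Mudarra, C. (2017). An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. *J. Math. Anal. Appl.*
- Chen, Y., Li, Z., Zhang, L., Du, B. and Zhao, H. (2023). Bidirectional looking with a novel double exponential moving average to adaptive and non-adaptive momentum optimizers. *ICML*. arXiv:2307.00631.
- Fotopoulos, K., Helcig, M., Deck, K. and Alsbach, J. (2026). Non-acceleration of the heavy-ball method in 1D. arXiv:2610.25104.
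- Goujaud, B., Scieur, D., Dieuleveut, A., Taylor, A. and Pedregosa, F. (2021). Super-acceleration with cyclical step-sizes. arXiv:2106.09687.
- Goujaud, B., Taylor, A. and Dieuleveut, A. (2023). Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
- Hernanz, M. (2026). The optimal rate constant of heavy-ball momentum on smooth strongly convex functions. arXiv:2611.12310.
- Lessard, L., Recht, B. and Packard, A. (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*
- Li, K. and Lei, Y. (2025). Generalization and optimization of SGD with Lookahead. arXiv:2509.15776.
- Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- Pasechnyuk-Vilensky, D. and Takáč, M. (2026a). Two answers on heavy-ball dynamics. arXiv:2610.09912.
- Pasechnyuk-Vilensky, D. and Takáč, M. (2026b). Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584.
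- Polyak, B. T. (1964). Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*
- Pushkin, D. and Barba, L. (2021). Multilayer Lookahead: a nested version of Lookahead. arXiv:2110.14254.
- Taylor, A., Hendrickx, J. and Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*
- Wang, J., Tantia, V., Ballas, N. and Rabbat, M. (2020). Lookahead converges to stationary points of smooth non-convex functions. *ICASSP*.
- Wilson, A., Recht, B. and Jordan, M. (2021). A Lyapunov analysis of accelerated methods in optimization. *JMLR*.
- Zhang, M., Lucas, J., Hinton, G. and Ba, J. (2019). Lookahead optimizer: $k$ steps forward, 1 step back. *NeurIPS*.

# Appendix

## A Related Work

**Lookahead.** Zhang et al. (2019) analyze noisy quadratics and observe numerically that Lookahead helps under-damped momentum on quadratics. Wang et al. (2020) and Li and Lei (2025) study it with SGD inside. Pushkin and Barba (2021) show that it preserves linear contraction, with a bound that is best at $\eta=1$. Agarwala (2026) proves a speedup over SGD in high-dimensional linear regression using $\eta>1$.

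**Heavy ball.** Lessard et al. (2016) found a counterexample for Polyak's tuning. Goujaud et al. (2023) excluded acceleration for all tunings by constructing polygonal cycles. Fotopoulos et al. (2026) treat dimension one, and Hernanz (2026) finds the optimal constant. Cyclic step sizes on quadratics are studied by Goujaud et al. (2021).

**Time-invariant methods.** The closest work is that of Pasechnyuk-Vilensky and Takáč (2026a,b). They characterize the rates of time-invariant linear methods, identify the half-step barrier and compute exact constants. We do not claim the half-step phenomenon for period one as new.

**Discussion.** Rotating counterexamples come from Goujaud et al. (2023). Growing spirals, and the use of one extra coordinate to start from rest, appear in Pasechnyuk-Vilensky and Takáč (2026b). Lemma C.2 uses the interpolation conditions of Taylor et al. (2017) and Azagra and Mudarra (2017). Our energy adapts the usual one for the heavy-ball flow (Wilson et al., 2021). The new ingredients are the sorted path, an energy argument carried out in spatial rather than temporal order, and the matching bounds at the threshold.

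## B Proof of Convergence

### B.1 Remarks and Preparations

**Remark 1.** Replacing $f$ by $hf$, we take $h=1$ in both remaining appendices. We write

$$a=hL,\qquad m=h\mu=a/\kappa,\qquad \gamma=1-\lambda,$$

so that the function class is $\mathcal F_{m,a}$. The noise is rescaled in the same way.

**Remark 2.** For arbitrary inputs $g_s$, unrolling (1) gives

$$\theta_t=\theta_0-\sum_{0\le s<t}B_{t,s}g_s,\qquad |B_{t,s}|\le C(t-s),\qquad B_{t+1,t}=w_{t,0}.\tag{5}$$

**Remark 3.** For every integer $i$,

$$\sum_t\big(\mathbf 1[t\le i]-\mathbf 1[\sigma(t)\le i]\big)=0.\tag{6}$$

The sum is independent of $i$ because $\sigma$ is a bijection. Adding it over $k$ consecutive values of $i$ gives $\sum_{t=0}^{k-1}(\sigma(t)-t)=0$.

**Remark 4.** In the rest of Appendix B, we take $\theta^*=0$, $f^*=0$, $a$ small and $\gamma=\sqrt m\le\sqrt a$. We use the standard inequalities (Nesterov, 2004, Section 2.1)

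$$f(x)-f(y)\le\langle\nabla f(x),x-y\rangle-\frac{\|\nabla f(x)-\nabla f(y)\|^2}{2a},\tag{7}$$

$\|\nabla f(x)\|^2\le2af(x)$ and $m\|x\|^2\le2f(x)$.

For $t<0$, put $\theta_t=\theta_0$, $g_t=\nabla f(\theta_0)$ and $\xi_t=-g_t$. Then $v_t=\lambda v_{t-1}-g_t-\xi_t$ for every integer $t$.

### B.2 Analysis of One Period

Choose a slot $i_0$ that attains the minimum in (3), and let $i_n=i_0+nk$. The $n$-th *block* is

$$\mathcal B_n=\{t:\ i_n<\sigma(t)\le i_{n+1}\}.$$

The *cluster* of slot $l$ is $\{t:p_t=p^*_l\}$. It has at most $k$ elements, and $[z]_l$ denotes the average of $z_t$ over it. Since $p^*_{i_n+1}\ge p^*_{i_n}+1$, every block is a union of clusters.

Writing $i=i_n$, define

$$X_n=[\theta]_i,\qquad F_n=[f(\theta)]_i,\qquad G_n=[g]_i,$$

$$U_n=v_i+\sum_t\big(\mathbf 1[t\le i]-\mathbf 1[\sigma(t)\le i]\big)g_t.$$

The vector $U_n$ is the momentum, corrected as if the gradients had arrived in sorted order.

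Fix a constant $J$ large enough that the window $|t-i|\le J$ contains the times $i,\dots,i+k$, the block $\mathcal B_n$, and all times used in the definitions above for $n$ and $n+1$. To control errors, set

$$\mathcal E_n=\sum_{t\le i+J}q^{i-t}\big(\|v_t\|^2+f(\theta_t)\big),\qquad R_n^2=\sum_{t\le i+J}q^{i-t}\big(\|g_t-g_{t-1}\|^2+\|\xi_t\|^2\big).$$

We drop the index $n$ when possible and write $\Delta$ for the change from $n$ to $n+1$. Put

$$\Gamma=\sum_{t\in\mathcal B_n}g_t,\qquad \Xi=\sum_{t=i+1}^{i+k}\xi_t,\qquad Y=R+\gamma\sqrt{\mathcal E},\qquad Z=Y+\|G\|,$$

$$\mathrm{Err}=R^2+R\|G\|+\gamma\sqrt a\,\mathcal E.$$

For $t$ in the window, $g_t=G+O(R)$ and $\|g_t\|=O(\sqrt{a\mathcal E})$. The vectors $U_n$, $U_{n+1}$, $\Delta X$, $\theta_t-X$ and $\gamma X$ are all $O(\sqrt{\mathcal E})$. Also $YZ=O(\mathrm{Err})$.

**Lemma B.1 (Expansions).** For $s,t$ in the window,

$$\theta_t-\theta_s=(p_t-p_s)U+O(Z),\tag{8}$$

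$$\Delta X=kU-k\Big(\Lambda+\frac{k-1}2\Big)G+O(Y),\tag{9}$$

$$\Delta U=-\Gamma-\Xi-\gamma kU+O(\gamma Z)=-kG+O(Y).\tag{10}$$

*Proof.* By (6), $U=v_i+O(R)$. Summing the momentum recursion gives, for $t\le i+J$,

$$v_t=U-(t-i)G+O\big((1+|t-i|)^2q^{-|t-i|/2}\,Y\big).$$

These errors are summable against the weights in (2). Hence, in the window,

$$\theta_{s+1}-\theta_s=\sum_jw^\circ_{s,j}\big(U-(s-j-i)G\big)+O(Y).$$

This proves (8). Summation by parts and the normalization of $p$ give

$$\sum_{s=t}^{t+k-1}\sum_jw^\circ_{s,j}(s-j-i)=\sum_{s=t}^{t+k-1}(s-i)(p_{s+1}-p_s)-k\tau=k\Big(p_t-i+\frac{k-1}2\Big).$$

On the cluster of slot $i$ we have $p_t-i=\Lambda$. Averaging $\theta_{t+k}-\theta_t$ over this cluster proves (9).

Finally, the definition of $U$ gives exactly $\Delta U=-\Gamma-\Xi-\gamma\sum_{t=i}^{i+k-1}v_t$, which proves (10). ∎

Let $D_n$ be the largest value of $\|g_t-g_s\|^2$, where $t$ and $s$ lie in the clusters of slots $l$ and $l-1$, with $i<l\le i+k$ and $p^*_l>p^*_{l-1}$. For $b\in[0,1]$, define

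$$W_n=F+\tfrac14\|U\|^2+\tfrac14\|U+\gamma X\|^2+b\langle G,U\rangle.$$

We have $\|G\|^2\le2aF$ and $\gamma^2\|X\|^2\le2F$. For small $a$, it follows that $W_n$ lies between two positive constant multiples of $F+\|U\|^2$.

**Lemma B.2 (One-period inequality).** Let $P_n=k\|U\|^2+\sum_{t\in\mathcal B_n}f(\theta_t)$ and $M_n=\langle v_i+\gamma\theta_i/2,\Xi\rangle$. Then

$$\Delta W\le-k\Big(\Lambda-\frac12+b\Big)\|G\|^2-\frac caD-\frac\gamma2P-M+C\big(\mathrm{Err}+bR\sqrt{\mathcal E}\big).$$

*Proof.* Write $W=F+\frac12\|U\|^2+\frac\gamma2H+b\langle G,U\rangle$, where $H=\langle X,U\rangle+\frac\gamma2\|X\|^2$.

• *Bound for $\Delta F$.* Let $\tilde f=f-\langle G,\cdot\rangle$, and put

$$\tilde F_l=[\tilde f(\theta)]_l,\qquad \tilde G_l=[g]_l-G,\qquad e_l=p^*_l-l-\Lambda.$$

Then $e_l\ge0$, $e_i=e_{i+k}=0$, and $p^*_l-p^*_{l-1}=1+e_l-e_{l-1}$.

Suppose that $p^*_l>p^*_{l-1}$. For each pair of points from these two clusters, apply (7) to $\tilde f$, and also apply monotonicity of the gradient. Substitute (8) and average over the pairs. This gives

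$$\tilde F_l-\tilde F_{l-1}\le(1+e_l-e_{l-1})\langle\tilde G_l,U\rangle-\frac ca\max\|g_t-g_s\|^2+CRZ,$$

$$\langle\tilde G_l-\tilde G_{l-1},U\rangle\ge-CRZ.$$

If $p^*_l=p^*_{l-1}$, the two clusters coincide, and both inequalities hold with the maximum omitted.

Since $e_i=e_{i+k}=0$, summation by parts yields

$$\sum_{l=i+1}^{i+k}(1+e_l-e_{l-1})\tilde G_l=\Gamma-kG-\sum_{l=i+1}^{i+k}e_{l-1}(\tilde G_l-\tilde G_{l-1}).$$

Every $e_{l-1}$ is nonnegative, so

$$\tilde F_{i+k}-\tilde F_i\le\langle\Gamma-kG,U\rangle-cD/a+CRZ.$$

Adding $\langle G,\Delta X\rangle$ and using (9), we obtain

$$\Delta F\le\langle\Gamma,U\rangle-k\Big(\Lambda+\frac{k-1}2\Big)\|G\|^2-\frac caD+C\,\mathrm{Err}.$$

• *Bound for $\Delta\frac12\|U\|^2$.* By (10) and $U=v_i+O(R)$,

$$\Delta\tfrac12\|U\|^2=-\langle\Gamma,U\rangle-\gamma k\|U\|^2-\langle v_i,\Xi\rangle+\frac{k^2}2\|G\|^2+O(\mathrm{Err}).$$

• *Bound for $\gamma\Delta H$.* We have

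$$\Delta H=\langle\Delta X,U_{n+1}\rangle+\langle X,\Delta U+\gamma\Delta X\rangle+\tfrac\gamma2\|\Delta X\|^2.$$

The first term is $k\|U\|^2+O(Z\sqrt{\mathcal E})$, and the last is $O(\gamma\mathcal E)$. Lemma B.1 gives $\Delta U+\gamma\Delta X=-\Gamma-\Xi+O(\gamma Z)$. By convexity, $\langle X,g_t\rangle\ge f(\theta_t)-C\sqrt a\,\mathcal E$ for $t\in\mathcal B_n$. Therefore

$$\gamma\Delta H\le\gamma k\|U\|^2-\gamma\sum_{t\in\mathcal B_n}f(\theta_t)-\gamma\langle\theta_i,\Xi\rangle+C\,\mathrm{Err}.$$

• *Bound for $\Delta\langle G,U\rangle$.* By (10),

$$\Delta\langle G,U\rangle=\langle\Delta G,U_{n+1}\rangle+\langle G,\Delta U\rangle=-k\|G\|^2+O(R\sqrt{\mathcal E}+\mathrm{Err}).$$

Adding the four bounds with weights $1$, $1$, $\frac12$ and $b$ proves the lemma. ∎

### B.3 Proof of Theorem 3.3

• *Absorbing the errors.* Fix a small $\varepsilon>0$. If the constant $c$ in $a\le c\kappa^{-\vartheta}$ is small enough, then $b$ can be chosen so that

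$$\Delta W\le-\frac{c_0}aD-\frac\gamma2P-M+KR^2+\varepsilon\gamma\mathcal E,\qquad K\le\frac\varepsilon a.\tag{11}$$

Here $c_0$ is the constant of Lemma B.2. We check the three cases.

If $\Lambda>1/2$, take $b=0$ and use $CR\|G\|\le k(\Lambda-\frac12)\|G\|^2+C'R^2$. In this case $K$ is a constant independent of $a$.

If $\Lambda=1/2$, use $CR\|G\|\le\varepsilon R^2/(3a)+C_\varepsilon a\|G\|^2$ and take $b=C_\varepsilon a/k$. Then

$$CbR\sqrt{\mathcal E}\le\varepsilon R^2/(3a)+C'_\varepsilon a^3\mathcal E.$$

The condition $a\le c\kappa^{-1/5}$ gives $a^3\le c^{5/2}\gamma$, as required.

If $\Lambda<1/2$, take $b=0$ and use $\|G\|^2\le Ca\mathcal E$. The condition $a\le c/\kappa$ gives $a\le\sqrt c\,\gamma$.

• *Summing over periods.* Write $f_0=f(\theta_0)$. Choose a sufficiently negative constant $n_0$, so that its window contains only negative times. Fix $n_1\ge n_0$ and a small $c_1\in(0,1)$. Let

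$$\pi_n=(1+c_1\gamma)^n\quad(n\le n_1),\qquad \pi_{n+1}=\pi_n/2\quad(n\ge n_1),$$

and write $\Sigma z=\sum_{n\ge n_0}\pi_n\mathbb Ez_n$. By (5), for small $a$ all second moments grow more slowly than $(3/2)^n$. Hence the sums below converge.

Any two consecutive times are joined by a chain of boundedly many pairs from adjacent distinct clusters. Exchanging the order of summation therefore gives

$$\Sigma R^2\le C\big(\Sigma D+af_0+\nu^2\pi_{n_1}/\gamma\big).\tag{12}$$

In the window, $\|v_t\|^2\le C(\|U\|^2+R^2+a\mathcal E)$. The same exchange, followed by absorbing $Ca\,\Sigma\mathcal E$, gives

$$\Sigma\mathcal E\le C(\Sigma P+\Sigma R^2+f_0).\tag{13}$$

The constants in (12) and (13) do not depend on $\varepsilon$ or $c_1$.

We have $\mathbb EM_n=0$ when $i_n\ge-1$. The boundedly many earlier terms are $O(f_0)$. Since $0\le W_n\le C\mathcal E_n$, summation by parts gives

$$\Sigma\Delta W\ge\tfrac12\pi_{n_1}\mathbb EW_{n_1+1}-Cf_0-Cc_1\gamma\,\Sigma\mathcal E.$$

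Now sum (11), with $\varepsilon$ and $c_1$ small. By (12) and (13), the negative terms absorb all multiples of $\Sigma D$ and $\Sigma P$. Recall that $\nu=0$ unless $K$ is a constant. We obtain

$$\mathbb EW_n\le CS_n,\qquad S_n=f_0(1+c_1\gamma)^{-\max(n,0)}+\nu^2/\gamma.$$

• *Passing to every iterate.* Let $V_n=\max_{i_n<t\le i_{n+1}}\mathbb E(\|v_t\|^2+f(\theta_t))$. Smoothness gives $f(\theta_t)\le2F+a\|\theta_t-X\|^2$, and we also have $\mathbb ER^2\le C(a\,\mathbb E\mathcal E+\nu^2)$. Together with the bound on $\|v_t\|^2$ above, this yields, for all integers $n$,

$$V_n\le CS_n+Ca\sum_{n'\le n+J}q^{k(n-n')}V_{n'}.$$

For small $a$, the linear operator on the right maps each of the sequences $S_n$ and $2^{\max(n,0)}$ to at most half of itself. A multiple of the second sequence dominates $V_n$. Iterating the inequality gives $V_n\le2CS_n$, and undoing the scaling proves the theorem. ∎

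**Remark 5 (Dynamic versions).** A dynamic version adds an error $o(1)\sqrt{\mathcal E}$ to each position increment. Eventually this is at most $\gamma\sqrt{\mathcal E}\le Y$, so Lemmas B.1 and B.2 hold for all large $n$. Starting the sums there changes only the prefactor in the bound. Hence $r(h,\lambda)\ge c\sqrt{h\mu}$ still holds.

## C Analysis of Convergence Rate

This appendix proves the impossibility results. We keep Remarks 1–3 and the blocks $\mathcal B_n$, and we assume that $\kappa$ is large. Now $a$ and $\gamma$ are arbitrary. Lemmas C.1, C.2 and C.4 also apply to dynamic versions.

### C.1 Quadratics and Realization from Rest

**Lemma C.1.** If $r=r(h,\lambda)>0$, then $a\le C$ and $r\le C\min\{\sqrt m,\ m/\gamma\}$.

*Proof.* Take $f=a\theta^2/2$ and $\theta_0=1$. Suppose that $|\theta_s|\le K^{s-t}|\theta_t|$ for all $s\le t$, where $K>1$. Then (5) gives

$$|\theta_{t+1}|\ge\Big[a\Big(C_0^{-1}-C\sum_{j\ge1}(j+1)K^{-j}\Big)-1\Big]|\theta_t|.$$

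For a large constant $K$ and all sufficiently large $a$, the bracket is at least $K$. The iterates then diverge by induction. Thus $a\le C$.

Next take $f=m\theta^2/2$ and $\theta_0=1$. Let $0<\varrho<\min\{r,r_0\}$, where $r_0$ is a small constant. Then $M=\sup_t|\theta_t|e^{\varrho t}$ is finite. We claim that

$$\varrho\,|\lambda-e^{-\varrho}|\le Cm.\tag{14}$$

This is trivial if $\lambda=e^{-\varrho}$. If $\lambda<e^{-\varrho}$, then $v_t=O(e^{-\varrho t})$ directly. If $\lambda>e^{-\varrho}$, then $v_t=A\lambda^t+O(e^{-\varrho t})$ for some $A$, and so

$$\theta_{t+k}-\theta_t=A\lambda^t\big(k+O(r_0)+o(1)\big)+O(e^{-\varrho t}).$$

This forces $A=0$. Here the constants multiplying $e^{-\varrho t}$ may depend on the trajectory.

In both cases $V=\sup_t|v_t|e^{\varrho t}$ is finite. The momentum recursion gives $|1-\lambda e^\varrho|V\le mM$. Summing the position increments from $t$ to infinity gives $M\le CV/\varrho$. This proves (14).

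Applying (14) at $\varrho$ and at $\varrho/2$ gives $\varrho^2\le Cm$. Then $\gamma\le\varrho+|\lambda-e^{-\varrho}|\le Cm/\varrho$. Since $m\le C/\kappa$ is small, we must have $r<r_0$. Letting $\varrho\uparrow r$ completes the proof. ∎

From now on we may assume that $a\le C$.

**Lemma C.2.** Let $\theta_t\in\mathbb R^2$ be generated from rest by the inputs $g_t=m\theta_t+\nabla A_t$, where each $A_t$ is an affine function. Put

$$Q_{ts}=A_t(\theta_t)-A_s(\theta_t)-\frac{\|\nabla A_t-\nabla A_s\|^2}{2(a-m)}.$$

Suppose that $\inf_{s\ge0}Q_{ts}$ is finite for every $t$ and nonnegative for all large $t$. If $\theta_t$ does not converge, then the method fails to converge from rest on some $f\in\mathcal F_{m,a}$ in dimension at most three.

*Proof.* Run the method on the scalar quadratic $m'x^2/2$, starting at $x_0\ne0$. By (5), $x_t/x_0$ is a polynomial in $m'$ of degree exactly $t$. We can therefore choose $m'\in(m,a)$ so that the $x_t$ are nonzero and pairwise distinct. If $x_t\not\to0$, we are done. Otherwise $\inf_{s\ne t}|x_t-x_s|>0$ for each $t$.

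Put $\ell=a-m$ and $\ell'=m'-m$, and define

$$\hat\theta_t=(\theta_t,x_t),\qquad \hat A_t(\theta,x)=A_t(\theta)+\ell'(x_tx-x_t^2/2).$$

The corresponding quantities are

$$\hat Q_{ts}=Q_{ts}+\frac{\ell'}2\Big(1-\frac{\ell'}\ell\Big)(x_t-x_s)^2.$$

They are all nonnegative when $|x_0|$ is large.

Let $\psi_0=\sup_s\big(\hat A_s+\|\nabla\hat A_s\|^2/(2\ell)\big)$. The inequalities $\hat Q_{ts}\ge0$ say exactly that the $t$-th function attains this supremum at $\hat\theta_t-\nabla\hat A_t/\ell$. Hence the Moreau envelope

$$\psi(x)=\min_y\{\psi_0(y)+\tfrac\ell2\|x-y\|^2\}$$

is convex and $\ell$-smooth, with $\nabla\psi(\hat\theta_t)=\nabla\hat A_t$. On $f=\psi+\frac m2\|\cdot\|^2$, the method produces the sequence $\hat\theta_t$. ∎

### C.2 Schemes with Lead below One Half

Identify $\mathbb R^2$ with $\mathbb C$. For a large integer $N$, let $\omega=2\pi/(Nk)$. Suppose that $0\le\rho,\gamma\le C\omega^2$, and put

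$$\Omega=\rho+\mathrm i\omega,\qquad \chi=(2\rho+\gamma)/\omega^2.$$

A two-sided sequence is *rotating* if it has the form $x_t=e^{\Omega t}\tilde x_t$ with $\tilde x$ $k$-periodic.

Let $c_n=i_n+(k+1)/2$ be the mean slot of $\mathcal B_n$, and let $z_n=e^{\Omega c_n}$. By (3),

$$|p_t-c_n-\Lambda|\le(k-1)/2\qquad(t\in\mathcal B_n).\tag{15}$$

**Lemma C.3.** Every rotating input has a unique rotating solution of the periodic recursion (1), and $\max|\tilde\theta|\le C\omega^{-2}\max|\tilde g|$. For the input $g_t=\omega^2z_n$, $t\in\mathcal B_n$, the solution satisfies

$$\theta_t=e^{\Omega(p_t+\chi)}\big(1+O(\omega^2)\big).$$

*Proof.* The equations are

$$\tilde v_t-\lambda e^{-\Omega}\tilde v_{t-1}=-\tilde g_t,\qquad e^\Omega\tilde\theta_{t+1}-\tilde\theta_t=\sum_jw_{t,j}e^{-\Omega j}\tilde v_{t-j}.$$

Both operators on the left have uniformly bounded inverses on periodic sequences of mean zero. On constants they act by factors of order $\omega$, whose product is

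$$(1-\lambda e^{-\Omega})(e^\Omega-1)=-\omega^2\big(1-\mathrm i\omega\chi+O(\omega^2)\big).\tag{16}$$

This proves the first claim.

For the stated input, $c_n-t$ has mean zero over $\mathcal B_n$. So $\tilde g$ has mean $\omega^2(1+O(\omega^2))$, and its mean-zero part is $O(\omega^3)$. Hence $\tilde v_t=V(1+O(\omega^2))$, where

$$V=-\omega^2/(1-\lambda e^{-\Omega})=\mathrm i\omega+O(\omega^2).$$

The right side of the second equation is then

$$V\Big(p_{t+1}-p_t-\Omega\sum_jjw^\circ_{t,j}+O(\omega^2)\Big).$$

By (16), $\tilde\theta$ has mean $1+\mathrm i\omega(\chi-\tau)+O(\omega^2)$. Its mean-zero part is $\mathrm i\omega(p_t-t+\tau)+O(\omega^2)$. Adding the two proves the formula. ∎

**Lemma C.4.** Suppose that $\Lambda<1/2$. For a sufficiently small $c$, the conditions $\gamma\le ca$ and $m\le ca^2$ imply that the method fails to converge from rest on some $f\in\mathcal F_{m,a}$.

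*Proof.* Fix $\chi>0$ with $|\Lambda+\chi|<1/2$. By (15), there is a constant $\varepsilon\in(0,1/2)$ such that

$$|p_t+\chi-c_n|\le(1-2\varepsilon)k/2\qquad(t\in\mathcal B_n).$$

Choose $N$ so that $\omega^2$ is comparable to a small constant times $a$, and set $\rho=(\chi\omega^2-\gamma)/2$. For small $c$, we have $\rho\ge\chi\omega^2/4$, and $m/\omega^4$ is as small as needed.

• *The trajectory.* For $t\in\mathcal B_n$, let

$$A_t(x)=\omega^2\big(\langle z_n,x\rangle-|z_n|^2/2\big),$$

so that the input is $g_t=m\theta_t+\omega^2z_n$. By Lemma C.3 and a Neumann series, the periodic recursion with this input has a rotating solution $\bar\theta$. The term $m\theta_t$ causes a relative change $O(m/\omega^2)=O(\omega^2)$, so the formula of Lemma C.3 holds for $\bar\theta$.

Let $\theta$ be the solution from rest with $\theta_0=\bar\theta_0$. Removing the history changes each increment by a bounded amount, and dynamic weights change it by $o(e^{\rho t})$. Thus (5) gives

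$$\theta_t-\bar\theta_t=-m\sum_{s<t}B_{t,s}(\theta_s-\bar\theta_s)+o(e^{\rho t}).$$

Moreover, $m\sum_s|B_{t,s}|e^{-\rho(t-s)}\le Cm/\rho^2\le1/2$. It follows first that $e^{-\rho t}|\theta_t-\bar\theta_t|$ is bounded, and then that its upper limit is zero. So $\theta_t$ diverges, and for large $t\in\mathcal B_n$,

$$\theta_t/z_n=1+\mathrm i\omega(p_t+\chi-c_n)+O(\omega^2).$$

• *Bound for $Q_{ts}$.* Let $s\in\mathcal B_{n'}$. If $n'=n$, then $Q_{ts}=0$. Otherwise put $\zeta=z_{n'}/z_n-1$. For large $t$,

$$\frac{|\theta_t-z_{n'}|^2-|\theta_t-z_n|^2}{|z_n|^2}=|\zeta|^2-2\omega(p_t+\chi-c_n)\operatorname{Im}\zeta+O(\omega^2|\zeta|).$$

If $N$ divides $n'-n$, then $\zeta$ is real and $|\zeta|\ge1-e^{-2\pi\rho/\omega}\ge c'\omega$. If not, then $|\zeta|\ge\sin k\omega$. In both cases the right side is at least $\varepsilon|\zeta|^2$ for small $\omega$. Consequently,

$$Q_{ts}\ge\frac{\omega^2}2\Big(\varepsilon-\frac{\omega^2}{a-m}\Big)|z_n-z_{n'}|^2\ge0.$$

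For each remaining $t$, $Q_{ts}$ is a quadratic in $z_{n'}$ with positive leading coefficient, so it is bounded below. Lemma C.2 now applies. ∎

*Proof of Theorem 3.2.* Theorem 3.3 and Remark 5 give all three lower bounds on $r^*$. Lemma C.1 gives $r^*\le C\kappa^{-1/2}$ in every case.

Suppose that $\Lambda<1/2$ and $r(h,\lambda)>0$. By Lemma C.4, either $\gamma>ca$ or $m>ca^2$. In the first case, $r\le Cm/\gamma\le C/\kappa$. In the second, $a\le C/\kappa$, and so $r\le C\sqrt m\le C/\kappa$. ∎

### C.3 The Threshold of Lookahead-SGDM

From now on, $p_t=t+u(t-t^\circ)$, where $t^\circ=k\lfloor t/k\rfloor$.

**Lemma C.5.** The numbers $\Lambda(k,\eta)-1/2$ and $\eta_k-\eta$ have the same sign.

*Proof.* By (6), for every integer $i$ and real $y$, the signed count

$$\#\{t\ge i:p_t\le y\}-\#\{t<i:p_t>y\}$$

is unchanged when $p$ is replaced by $p^*$. It is therefore nonpositive exactly when $p^*_i>y$.

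Take $0\le i<k$ and $y=i+1/2$. Since $p_t\ge t$, the first set is empty if $iu>1/2$, and it equals $\{i\}$ otherwise. In the latter case the second set contains only negative times. It is then nonempty exactly when $p_{-1}=-1+(k-1)u>y$.

Thus $\Lambda>1/2$ if and only if every $0\le i<k$ satisfies

$$iu>\tfrac12\quad\text{or}\quad(k-1)u>i+\tfrac32.$$

Substituting $u=1/\eta-1$ turns this into $\eta<\eta_k$. The same argument, with strict and weak inequalities exchanged, shows that $\Lambda\ge1/2$ if and only if $\eta\le\eta_k$. ∎

### C.4 Lookahead-SGDM at the Threshold

Let $k\ge2$ and $\eta=\eta_k$. The construction of Lemma C.4 now has no slack. We recover some by perturbing the gradient at the last query of each period.

Put $t_*=k-1$, and call $t$ *special* if $t\equiv t_*\pmod k$. For real $s$, define

$$\Psi_t(s)=(1+u)(t-s)^2-u(t^\circ-s)^2=(p_t-s)^2-u(1+u)(t-t^\circ)^2.$$

**Lemma C.6.** There are real constants $s$ and $H$ such that

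$$\max\{0,s-t_*\}<H<\tfrac12\min_{t\ne t_*}\big(\Psi_t(s)-\Psi_{t_*}(s)\big).$$

Moreover, either $s<t_*$, or $p_t\in\frac12+\mathbb Z$ only for special $t$.

*Proof.* For $k=2$ and $k=3$ we have $u=3/2$ and $u=3/4$, and the second alternative holds. Take $s=p_{t_*}=t_*+3/2$. For special $t\ne t_*$, the difference $\Psi_t-\Psi_{t_*}$ is at least $k^2\ge4$. For other $t$, it is at least $u(1+u)(2k-3)\ge15/4$. So $H=7/4$ works.

For $k\ge4$, the formula for $\eta_k$ gives $u\le1/2$. First take $s=t_*$. Then $\Psi_t>\Psi_{t_*}$ for every $t\ne t_*$:

- If $t^\circ=0$, the difference is $(1+u)(t-t_*)^2>0$.
- If $t^\circ>0$, then $\Psi_t\ge(t^\circ-s)^2>0>\Psi_{t_*}$.
- If $t^\circ<0$, then $s-p_t\ge k-(k-1)u>(k-1)u=p_{t_*}-s$, and the second formula for $\Psi_t$ applies.

As $|t|\to\infty$, $\Psi_t(s)\to\infty$ uniformly for bounded $s$. The positive gap therefore persists for $s$ slightly below $t_*$, and any small $H>0$ works. ∎

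**Lemma C.7.** For a sufficiently small $c$, the conditions $\gamma\le ca^3$ and $m\le ca^5$ imply that Lookahead-SGDM with $\eta=\eta_k$ fails to converge from rest on some $f\in\mathcal F_{m,a}$.

*Proof.* Let $c_*$ be a small constant and $\delta=c_*a$. Choose $N$ so that $c_*\delta/2\le\omega\le c_*\delta$, and take $\rho=0$. If $c$ is small enough, then

$$\chi=\gamma/\omega^2\le c_*\delta,\qquad m\le\delta\omega^4.$$

In this proof, $o(1)$ denotes a quantity that tends to zero with $c_*$, uniformly in the other parameters. Number the blocks so that $t_*\in\mathcal B_0$.

• *The periodic orbit.* Lookahead-SGDM can be written as

$$y_{t+1}=y_t+v_t,\qquad \theta_t=(1+u)y_t-uy_{t^\circ},$$

so that $y_{t+1}-(1+\lambda)y_t+\lambda y_{t-1}=-g_t$. Take the rotating solution for the input

$$g_t=m\theta_t+\omega^2\Big(z_n+\delta\,\mathbf 1[t\text{ special}]\,e^{\mathrm i\omega(s+nk)}\Big),\qquad t\in\mathcal B_n.$$

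It has period $Nk$. Without the term $m\theta_t$, the sequence $\tilde g$ has mean-zero part $O(\delta\omega^2)$ and mean

$$\omega^2\big(1+(\delta/k)e^{\mathrm i\omega(s-t_*)}+O(\omega^2)\big).$$

By a Neumann series, the term $m\theta_t$ changes the solution by $O(m/\omega^2)=O(\delta\omega^2)$. Using (16), we find

$$y_t=\varrho\,e^{\mathrm i\omega(t+\zeta)}+O(\delta\omega^2),\qquad \theta_t=\varrho\,e^{\mathrm i\omega(p_t+\zeta)}+O(\omega^2),\tag{17}$$

where $\varrho=1+O(\delta)$ and

$$k\zeta=\delta(s-t_*)+k\chi+O(\delta^2+\omega)=\delta\big(s-t_*+o(1)\big).\tag{18}$$

• *The affine functions.* Define

$$K_n(x)=\langle e^{\mathrm i\omega(s+nk)},\,x-\theta_{t_*+nk}\rangle+H\omega^2.$$

We claim that

$$K_n(\theta_t)\le-c'\omega^2\quad\text{unless } t\equiv t_*+nk\pmod{Nk}.\tag{19}$$

By rotation, it suffices to take $n=0$ and $|t|\le Nk/2$. If $|t|$ exceeds a large constant, the second formula in (17) proves the claim. For the remaining $t$, the first formula gives

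$$\langle e^{\mathrm i\omega s},\theta_t\rangle=\varrho-\tfrac12\omega^2\Psi_t(s)+O(\delta\omega^2),$$

and Lemma C.6 applies.

For $t\in\mathcal B_n$, set

$$A_t(x)=\omega^2\big(\langle z_n,x\rangle+\delta\,\mathbf 1[t\text{ special}]\,K_n(x)\big).$$

Then $g_t=m\theta_t+\nabla A_t$.

• *Bound for $Q_{tt'}$.* If $t\equiv t'\pmod{Nk}$, then $Q_{tt'}=0$. Otherwise let $t\in\mathcal B_n$ and $t'\in\mathcal B_{n'}$, with block indices taken modulo $N$. Write $Q_{tt'}/\omega^2=T_1+T_2-T_3$, where

$$T_1=\langle z_n-z_{n'},\theta_t\rangle,$$

$$T_2=\delta\big(\mathbf 1[t\text{ special}]\,H\omega^2-\mathbf 1[t'\text{ special}]\,K_{n'}(\theta_t)\big),$$

$$0\le T_3\le\frac{C\omega^2}a\big(\delta^2+|z_n-z_{n'}|^2\big)=o(\delta)\big(\omega^2+|z_n-z_{n'}|^2\big).$$

By (19), $T_2\ge0$, and $T_2\ge c'\delta\omega^2$ if either time is special. Since $\Lambda=1/2$, (15) reads

$$1-k/2\le p_t-c_n\le k/2.$$

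We show that $Q_{tt'}\ge0$ in each of three cases.

1. Suppose that $n'=n$. If neither time is special, then $A_t=A_{t'}$. Otherwise $T_2$ dominates $T_3$.

2. Suppose that $n'\notin\{n,n\pm1\}$. The angle between $\theta_t$ and $z_n$ is at most $(k/2+o(1))\omega$, while the angle between $z_{n'}$ and $z_n$ is at least $2k\omega$. Hence $T_1\ge c'(\omega^2+|z_n-z_{n'}|^2)$, which dominates $T_3$.

3. Suppose that $n'=n\pm1$. Then $T_3=o(\delta\omega^2)$, and (17) gives
$$T_1=\varrho k\omega^2\big(k/2\mp(p_t+\zeta-c_n)\big)+O(\omega^3).$$
This is at least $c'\omega^2$ unless $n'=n+1$ and $p_t=c_n+k/2\in\frac12+\mathbb Z$. In that exceptional case, (18) gives $T_1=\delta\omega^2(t_*-s+o(1))$. If $s<t_*$, this dominates $T_3$. Otherwise $t$ is special by Lemma C.6, and
$$T_1+T_2\ge\delta\omega^2\big(H-(s-t_*)-o(1)\big),$$
which again dominates $T_3$.

• *Starting from rest.* Start at $\theta_0=y_{k-1}$, and replace the first $k$ inputs by $0,\dots,0,-v_{k-1}$. From time $k$ on, the state equals that of the periodic orbit. For $t<k$, take $A_t$ with gradient $g_t-m\theta_t$ and a sufficiently negative constant term.

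There are only finitely many distinct pairs $(\theta_t,A_t)$, so the hypotheses of Lemma C.2 hold. The orbit is not constant, and the lemma follows. ∎

*Proof of Theorem 3.1.* Lemma C.5 and Theorem 3.2 give every claim except the upper bound on $r^*$ at $\eta=\eta_k$.

In that case, suppose that $r(h,\lambda)>0$. By Lemma C.7, either $\gamma>ca^3$ or $m>ca^5$. In the first case, Lemma C.1 gives

$$r\le C\min\Big\{\sqrt{a/\kappa},\ \frac1{\kappa a^2}\Big\}\le C\Big(\frac a\kappa\Big)^{2/5}\Big(\frac1{\kappa a^2}\Big)^{1/5}=C\kappa^{-3/5}.$$

In the second case, $a\le C\kappa^{-1/4}$, and so $r\le C\sqrt{a/\kappa}\le C\kappa^{-5/8}\le C\kappa^{-3/5}$. ∎
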